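# The Price of a Uniform Guarantee in Low Rank Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low Rank Phase Retrieval (LRPR) asks for an $n\times q$ matrix $X^*$ of rank $r$, or for its column span, given $m$ magnitudes $y_k=|A_k'x_k^*|$ per column. The known exact-recovery guarantees fix $X^*$ before the matrices $A_k$ are drawn. We ask how large $m$ must be if one set of matrices has to serve every $X^*$ with $\mu$-incoherent right singular vectors.

For the column span, the answer is $mq=(1+o(1))\mu^2nr(r+1)$ whenever this gives $r\ll m\ll n$. The lower bound holds for every choice of the $A_k$, for condition number one, and even if the signs are observed. A fixed matrix is identifiable from $(1+o(1))\mu^2nr$ measurements, so uniformity costs a factor that grows with the rank. For the matrix itself, uniform accuracy $\epsilon$ needs order $\mu^2nr/\epsilon^2$ measurements.

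We also give a polynomial-time algorithm that attains both bounds, up to constants, when $q=O(n)$. From $C\mu^2(n+q)r^2$ Gaussian measurements it recovers the span of every incoherent matrix, to any accuracy, for any condition number, and without sample-splitting.

## I. Introduction

Phase retrieval (PR) is the problem of finding $x\in\mathbb R^n$ from the magnitudes of linear projections. Its sample complexity can be counted in two ways. A fixed signal is determined up to sign by $n+1$ generic measurements, while $2n-1$ are needed if the same measurement vectors must work for all signals [7]. We call a guarantee of the second kind *uniform*. For linear sensing of $n\times n$ matrices of rank $r$, the corresponding counts are about $2nr$ and $4nr$ [8]. In both problems uniformity costs a factor of two.

Low Rank PR [2] brings the count per signal below $n$. It images many signals from a common subspace, each with its own measurement matrix. Nayer, Narayanamurthy and Vaswani [1] proved the first complete guarantee for it. Their algorithm recovers the subspace and the signals to accuracy $\epsilon$ from $C\kappa^{12}\mu^4nr^4\log(1/\epsilon)$ measurements. They compare this with the $(n+q)r$ degrees of freedom. They also ask whether the powers of $r$ and $\kappa$ can be lowered and whether sample-splitting can be removed.

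We determine how far this bound can be improved by a uniform guarantee. The limit is quadratic in $r$, and so it is not given by the degrees of freedom.

### A. Problem Setting and Notation

A *design* is a list of real $n\times m$ matrices $A_k=[a_{1k},\dots,a_{mk}]$, $k\in[q]$. We observe
$$y_k=|A_k'x_k^*|,\qquad k\in[q],$$
where $'$ is the transpose and $X^*=[x_1^*,\dots,x_q^*]$ is real and has rank $r<n$. Write its SVD as $X^*=U^*\Sigma^*B^*$, where $B^*=[b_1^*,\dots,b_q^*]$ has orthonormal rows. Let $\kappa=\sigma^*_{\max}/\sigma^*_{\min}$.

*Right incoherence.* As in [1], we assume
$$\max_k\|b_k^*\|^2\le\tau:=\mu^2r/q .$$
Here $\mu\ge1$, and we may take $\tau\le1$. Let $\mathcal X$ be the set of all such matrices. Let $\mathcal X_1\subset\mathcal X$ consist of those whose nonzero singular values all equal one. Thus $X\in\mathcal X_1$ exactly when $XX'$ is a rank-$r$ orthogonal projector and $\|x_k\|^2\le\tau$ for all $k$.

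*Notation.* A basis matrix has orthonormal columns. The error measures are those of [1]:
$$\sin\Theta(U_1,U_2)=\|(I-U_1U_1')U_2\|,\qquad \mathrm{dist}(x,z)=\min\|x\pm z\|,$$
$$\text{mat-dist}(X,Z)^2=\sum_k\mathrm{dist}(x_k,z_k)^2 .$$
For rank-$r$ matrices, $\sin\Theta(X,Z)$ refers to their column spans. We call $X$ and $Z$ *twins* if $A_k'x_k=A_k'z_k$ for all $k$. Twins cannot be told apart even when the signs are observed. The letters $c,C$ stand for positive numerical constants that may change between uses.

### B. Contributions and their Significance and Novelty

We show that every design with $m\ll n$ and $mq\le(1-o(1))\mu^2nr(r+1)$ admits twins in $\mathcal X_1$ with different column spans. Below $\mu^2nr^2/8$, the largest principal angle between the spans can be a right angle. Almost every design attains the first bound, and a polynomial-time algorithm attains it up to a constant when $q=O(n)$. Table I gives a summary.

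**Table I.** Total measurements $mq$ for accuracy $\epsilon\le1/3$, up to constants. The first two rows also need a mild lower bound on $m$ alone. The last two are stated for $m\le n/4$, $r\le n/2$, $\mu^2\ge3$ and $q\ge2\mu^2r$.

| Result | Uniform? | Target | $mq$ |
|---|---|---|---|
| Sufficient [1] | no | span and matrix | $\kappa^{12}\mu^4nr^4\log(1/\epsilon)$ |
| Sufficient [3] | no | span and matrix | $\kappa^8\mu^2nr^2(r+\log(1/\epsilon))$ |
| **Sufficient, Theorem 2.5** | yes | span | $\mu^2(n+q)r^2$ |
| **Sufficient, Theorem 2.5** | yes | span and matrix | $\mu^2(n+q)r(r+\kappa^2/\epsilon^2)$ |
| **Necessary, Theorem 2.1** | yes | span | $\mu^2nr^2$ |
| **Necessary, Theorem 2.2** | yes | matrix | $\mu^2nr/\epsilon^2$ |

*1) Significance.* A factor $r^2$ in a low-rank guarantee is often an artifact of the proof. Here it is intrinsic, for the following reason. An $r$-dimensional subspace has about $nr$ parameters, so it can be placed to meet the kernels of about $nr/m$ of the matrices $A_k'$. Incoherence allows one direction of the subspace to appear in only $q/(\mu^2r)$ columns. When the first number exceeds the second, an entire direction can be hidden. To our knowledge, this is the first noiseless lower bound for LRPR, or for its linear version, that is superlinear in $r$.

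*2) Novelty.* The count above has to be realized over the reals, for an arbitrary design, with both twins incoherent and perfectly conditioned, and with no loss in the constant. We do this by choosing the hidden direction through a variational problem.

The algorithm faces the same obstruction. Any subspace that it visits may be badly measured in about $nr/m$ columns, and these columns change between iterations. It must converge to the exact span despite them.

### C. Motivation for Studying Uniform Guarantees

An imaging device often has one mask sequence that is reused for all scenes. For such a design, a worst-case guarantee is a uniform guarantee. Uniformity is also needed when the signals can depend on the design.

There is a methodological reason too. A standard way to remove sample-splitting is to deduce convergence from a property of the design alone, such as a restricted isometry. Every such proof gives a uniform guarantee, so our lower bounds limit all of them.

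### D. Review of Related Work

*1) Guarantees for a fixed matrix.* Nayer and Vaswani [3], [4] improved the bound of [1] to order $nr^2(r+\log(1/\epsilon))$, with sample-splitting. In [3] they argue, by comparison with related problems, that non-convex methods should not be expected to do better. No lower bound is proved there. For the linear problem, see [4] and the recent work [5].

*2) Uniform guarantees.* The closest works are [6] and [9]. For linear column-wise sketches, Lee, Srinivasa, Junge and Romberg [6] prove a uniform bound over approximately low-rank matrices. Their squared relative error is of order $\sqrt{(n+q)r/(mq)}$, up to logarithms, even without noise. Their minimax lower bound vanishes with the noise. Theorem 2.2 shows that a noiseless error floor is unavoidable.

For matrix completion, Bhojanapalli and Jain [9] show that standard incoherence does not permit uniform exact recovery. They also show that $O(nr^2)$ entries suffice under a stronger assumption. Neither paper gives a threshold for the column span.

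*3) Subspace designs.* Families of subspaces, few of which meet any given low-dimensional subspace, are studied in coding theory [10]. A sharp limit on them is known over algebraically closed fields [11]. Lemma 3.2 is a weaker, elementary statement of this kind that holds over $\mathbb R$.

*4) Borrowed techniques.* Theorem 2.3 uses the dimension-counting method of [7]. Maximizing a product of linear forms is a device familiar from plank problems [12]. Our algorithm combines lifted $\ell_1$ fitting [13], the small-ball method [14], thresholded spectral estimates [15], the enlarge-then-truncate scheme of [16], [17], and outlier removal by leverage [18]. Making progress on most columns and repairing the others later is an idea from matrix completion [19].

### E. Organization

Sec. II states the results. Sec. III proves the lower bounds and their sharpness. Sec. IV proves the guarantee for the algorithm, using lemmas that are proved in the Appendix. Sec. V treats subspace tracking, and Sec. VI concludes.

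## II. Uniform LRPR: Lower Bounds, Algorithm and Guarantee

### A. Lower bounds

**Theorem 2.1 (Column span).** *Let $\mu^2\ge1+2/r$ and let the design be arbitrary. In each case below there are twins $X,Z\in\mathcal X_1$ with the stated property.*

*(a) If $m<n$ and $m(q+\mu^2r)<\mu^2nr(r+1)$, then $\sin\Theta(X,Z)>0$.*

*(b) If $0<\delta<1/3$, $m\le\delta n$ and $mq\le(1-3\delta)\mu^2nr^2$, then $\sin\Theta(X,Z)\ge(\delta/4)^{1/(2\delta)}$.*

*(c) If $m\le n/2$ and $mq\le\mu^2nr^2/8$, then $\sin\Theta(X,Z)=1$.*

**Theorem 2.2 (Matrix).** *Let $\mu^2\ge2$, $q\ge2\mu^2r$ and $m\le(n-r)/2$. Every design has twins $X,Z\in\mathcal X_1$ with the same column span and*
$$\text{mat-dist}(X,Z)^2\ge\frac12\min\Big(1,\frac{\mu^2r(n-r)}{mq}\Big)\|X\|_F^2 .$$

*Proof:* See Sec. III.

By the triangle inequality, any estimator errs on one of two twins by at least half their distance. In the setting of Theorem 2.2, uniform relative accuracy $\epsilon\le1/3$ therefore needs $mq\ge\mu^2r(n-r)/(8\epsilon^2)$. The $\log(1/\epsilon)$ dependence in [1] has no uniform counterpart for the matrix.

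### B. Sharpness of the constant

**Theorem 2.3.** *(a) Let $(m-2r+1)q\ge\mu^2nr(r+1)$. Lebesgue-almost every design has the following property. If $X^*\in\mathcal X$, and $Z$ has rank at most $r$ and the same magnitudes, then $Z$ and $X^*$ have the same column span. Moreover, fewer than $nr/(m-2r+1)$ columns have $z_k\ne\pm x_k^*$.*

*(b) Fix $X^*\in\mathcal X$ and let $(m-r)q\ge\mu^2nr$. For almost every design, the magnitudes determine $X^*$, up to column signs, among all matrices of rank at most $r$.*

*Proof:* See Sec. III-D.

Theorems 2.1(a) and 2.3(a) give the threshold.

**Corollary 2.4.** *Let $\mu^2\ge1+2/r$. Let $m^*$ be the least $m$ for which some design determines the column span of every $X^*\in\mathcal X$. Then*
$$\min\Big(n,\frac{\mu^2nr(r+1)}{q+\mu^2r}\Big)\le m^*\le\frac{\mu^2nr(r+1)}{q}+2r .$$
*In particular, $m^*q=(1+o(1))\mu^2nr(r+1)$ when $\mu^2r^2\ll q\ll\mu^2nr$. The same holds when the signs are observed, and when $\mathcal X$ is replaced by $\mathcal X_1$.*

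### C. The GrowPrune algorithm

*1) Main idea.* The algorithm keeps only a subspace estimate $U$. It refits every column from scratch at each step, so failures on individual columns do not accumulate. Progress is measured by
$$R(U):=(I-UU')X^*X^{*\prime}(I-UU').$$
The residuals of the fits give a spectral estimate of a matrix comparable to $R(U)$. Its leading directions are appended to $U$. After $O(\log 2r)$ such steps, $\operatorname{tr}R(U)$ has dropped by a large constant factor, while $U$ still has $O(r)$ columns. We then discard fitted columns of excessive leverage and return to dimension $r$.

*2) Details.* Let $N:=(n+q)r$ and $q_0:=\lfloor C_0N/m\rfloor$. The numerical constants $C_0,\gamma,K_1,J_0$ are fixed in the proof. Define
$$\rho_k(z):=\big\|\,y_k-|A_k'z|\,\big\|/\sqrt m .$$

**Algorithm 1 (GrowPrune).**

**Fit$(U)$**

1. For each $k$, find a symmetric $G_k$ that minimizes $\sum_i|y_{ik}^2-a_{ik}'UG_kU'a_{ik}|$ to within a factor of two.
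2. Let $\hat x_k\hat x_k'$ be a positive semidefinite matrix of rank at most one that is nearest to $UG_kU'$ in Frobenius norm. Thus $\hat x_k\in\mathrm{Span}(U)$, and $\hat x_k=0$ if $U$ is empty.
3. Set $w_k=\min(\rho_k(\hat x_k)^2,\bar w)$, where $\bar w$ is the $(q_0+1)$-th largest of the numbers $\rho_k(\hat x_k)^2$.

**Grow$(U,s)$**

1. Run Fit$(U)$. Set $z_k=\hat x_k$ if $\rho_k(\hat x_k)\le\gamma\|\hat x_k\|$, and $z_k=0$ otherwise. Set $t_k=\rho_k(z_k)$.
2. Form
$$Y=\frac1m\sum_{i,k}w_k\,\mathbb 1\big\{\big|y_{ik}-|a_{ik}'z_k|\big|>t_k\big\}\,(a_{ik}a_{ik}'-I).\tag{1}$$
3. Return a basis matrix for the span of $U$ and the top $s$ singular vectors of $(I-UU')Y(I-UU')$.

**Prune$(U)$**

1. Run Fit$(U)$. Set $\lambda=\sum_kw_k$ and $S=[q]$.
2. While some $k\in S$ violates $\hat x_k\hat x_k'\preceq K_1\tau\big(\sum_{j\in S}\hat x_j\hat x_j'+\lambda I\big)$, remove it from $S$ and set $\hat x_k=0$.
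3. Return $\hat X=[\hat x_1,\dots,\hat x_q]$ and its top $r$ left singular vectors.

**Main loop.** Start with $U^0$ empty. For $t=1,\dots,T$:

1. Set $U\leftarrow U^{t-1}$.
2. For $j=1,\dots,\lceil\log_4r\rceil+J_0$, set $U\leftarrow\text{Grow}(U,\min(r,4^j))$.
3. Set $(\hat X^t,U^t)\leftarrow\text{Prune}(U)$.

All steps use the same measurements.

### D. Guarantee

**Theorem 2.5.** *Let the $a_{ik}$ be iid standard Gaussian, and let*
$$mq\ge C\mu^2(n+q)r^2 .$$
*With probability at least $1-3e^{-(n+q)r}$, the following holds simultaneously for all $X^*\in\mathcal X$, all $\epsilon\in(0,1)$ and all $T\ge\log_2(\kappa\sqrt r/\epsilon)$.*

1. $\sin\Theta(U^T,U^*)\le\epsilon$.
2. $\mathrm{dist}(\hat x_k^T,x_k^*)\le\epsilon\|x_k^*\|$ *for all but at most* $C(n+q)r/m$ *columns.*
3. $\text{mat-dist}(\hat X^T,X^*)^2\le\epsilon^2\|X^*\|_F^2+C\,\dfrac{\mu^2(n+q)r^2}{mq}\,\sigma_{\max}^{*2}$.

*Proof:* See Sec. IV.

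**Remark 2.6 (Optimality).** When $q=O(n)$, the sample size matches Theorem 2.1(c). On $\mathcal X_1$ we have $\|X^*\|_F^2=r\sigma_{\max}^{*2}$, so item 3 matches Theorem 2.2.

**Remark 2.7 (Running time).** There are $O(T\log 2r)$ calls to Fit. Each $\ell_1$ regression can be solved to within a factor of two by $O(m^2)$ projected subgradient steps on the fitted values, started from the least squares fit. The rest is standard linear algebra, so the running time is polynomial. The algorithm is meant to establish achievability, and its constants are not practical.

## III. Proofs of Theorems 2.1–2.3

We use the following fact.

**(F)** A matrix $\Gamma\succeq0$ of rank at most $p$ equals $EE'$ for some $E$ with $p$ columns, each of squared norm $\operatorname{tr}\Gamma/p$.

To see this, take any factor with $p$ columns and multiply it on the right by an orthogonal matrix that makes the diagonal of $E'E$ constant. Such a matrix exists by the Schur–Horn theorem.

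### A. Overall lemmas

In this subsection and the next, $\mu^2\ge1+2/r$. The twins will differ only in their first $L$ columns. The first lemma supplies the remaining columns.

**Lemma 3.1 (Completion).** *Let $L\le3/\tau$. Let $u_\pm\in\mathbb R^n$ and $v_\pm\in\mathbb R^L$ be unit vectors. Let $F$ be an $n\times L$ matrix with*
$$\operatorname{rank}F\le r-1,\qquad\|F\|\le1,\qquad u_\pm'F=0,\qquad Fv_\pm=0 .$$
*Suppose that all columns of $X_\pm:=u_\pm v_\pm'\pm F$ have squared norm at most $\tau$. Then there is a matrix $E$ such that $[X_+,E]$ and $[X_-,E]$ lie in $\mathcal X_1$ and have $\sin\Theta=\sqrt{1-(u_+'u_-)^2}$.*

*Proof.* Since $n\ge r+1$, there is an $(r-1)$-dimensional subspace that contains the range of $F$ and is orthogonal to $u_+$ and $u_-$. Let $P$ be its projector. Then $P-FF'\succeq0$ has rank and trace at most $r-1$.

We have $(q-L)\tau\ge\mu^2r-3\ge r-1$, and hence also $q-L\ge r-1$. By (F), $P-FF'=EE'$, where $E$ has $q-L$ columns of squared norm at most $\tau$. Finally, $X_\pm X_\pm'+EE'=u_\pm u_\pm'+P$, which gives both conclusions. ∎

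**Lemma 3.2 (A low-rank null matrix).** *If $m<n$ and $mL<n(r+1)$, there is a matrix $H=[h_1,\dots,h_L]$ of rank at most $r+1$ with $h_k\ne0$ and $A_k'h_k=0$ for all $k\le L$.*

*Proof.* Let $c_k=(1,k,\dots,k^r)'$. Any $r+1$ of these vectors are linearly independent. The system $A_k'Mc_k=0$, $k\le L$, has fewer equations than unknowns, so it has a solution $M\neq0$ in $\mathbb R^{n\times(r+1)}$.

Let $\nu=\dim\ker M\le r$. At most $\nu$ of the $c_k$ lie in $\ker M$. For these indices, let $h_k$ be any nonzero vector in $\ker A_k'$. For the others, let $h_k=Mc_k$. Then $\operatorname{rank}H\le(r+1-\nu)+\nu$. ∎

**Lemma 3.3 (Twins at a prescribed angle).** *Let $L\le3/\tau$. For $k\le L$, let $\Pi_k$ be an orthogonal projector with $A_k'\Pi_k=0$, and suppose that the $\Pi_k$ take at most $r$ distinct values. Let $0<\phi\le\pi/4$, $\zeta=\cot^2\phi$, and*
$$\omega:=\max_{\|g\|=1}\ \sum_{k\le L}\frac{\log(1+\zeta\|\Pi_kg\|^2)}{\log(1+\zeta)} .$$
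*If $\omega\ge\max(1/\tau,L/2)$, then there are twins in $\mathcal X_1$ with $\sin\Theta=\sin2\phi$.*

*Proof.* Let $g$ be a maximizer and put $\pi_k=\|\Pi_kg\|^2$. The Lagrange condition is
$$\sum_k\frac{\zeta}{1+\zeta\pi_k}\Pi_kg=\Lambda g,\qquad \Lambda=\sum_k\frac{\zeta\pi_k}{1+\zeta\pi_k}.\tag{2}$$
The concave function $1-e^{-x}$ lies above its chord on $[0,\log(1+\zeta)]$. Applying this at $x=\log(1+\zeta\pi_k)$ and summing gives $\Lambda\ge\omega\zeta/(1+\zeta)$. Define
$$h_k=\sqrt{\frac{\zeta}{\Lambda(1+\zeta\pi_k)}}\ \frac{\Pi_kg}{\|\Pi_kg\|},$$
with $h_k=0$ if $\pi_k=0$. Then $A_k'h_k=0$, and $H=[h_1,\dots,h_L]$ has rank at most $r$.

Put $v=H'g$. By (2), $\|v\|=1$ and $Hv=g$. Hence $H_1:=H-gv'$ has rank at most $r-1$ and satisfies $g'H_1=0$ and $H_1v=0$. Take a unit vector $f$ orthogonal to the range of $H$, and set
$$X_\pm=\cos\phi\,fv'\pm\sin\phi\,H .$$
This has the form in Lemma 3.1, with $u_\pm=\cos\phi\,f\pm\sin\phi\,g$, $v_\pm=v$ and $F=\sin\phi\,H_1$. The squared norm of column $k$ is at most
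$$\frac{\zeta(\pi_k\cos^2\phi+\sin^2\phi)}{\Lambda(1+\zeta\pi_k)}=\frac{\zeta}{\Lambda(1+\zeta)}\le\frac1\omega\le\tau .$$
Summing over $k$ gives $1+\|F\|_F^2\le L/\omega\le2$, so $\|F\|\le1$. Lemma 3.1 now applies. The completed matrices are twins because $X_+-X_-=2\sin\phi\,H$, and $u_+'u_-=\cos2\phi$. ∎

### B. Proof of Theorem 2.1

*Part (a).* Let $L=\lfloor1/\tau\rfloor+1$. Then $2\le L\le2/\tau$, $1/L<\tau$ and $mL<n(r+1)$. Take $H$ from Lemma 3.2.

Let the unit vector $g$ maximize $\prod_k|g'h_k|$. The maximum is positive, and the Lagrange condition is $\sum_kh_k/(g'h_k)=Lg$. Rescale each $h_k$ so that $g'h_k=L^{-1/2}$. With $v=L^{-1/2}(1,\dots,1)'$, we get $H'g=v$ and $Hv=g$. Thus $(g,v)$ is a singular pair of $H$. Splitting off one more singular pair gives
$$H=gv'+\sigma f\tilde v'+H_2,\qquad \sigma\ge0 .$$
Here $f\perp g$ and $\tilde v\perp v$ are unit vectors, chosen arbitrarily if $H=gv'$. The matrix $H_2$ has rank at most $r-1$. It is annihilated by $g,f$ on the left and by $v,\tilde v$ on the right.

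For small $\phi>0$, let $\chi=\arctan(\sigma\tan\phi)$ and set
$$u_\pm=\cos\phi\,f\pm\sin\phi\,g,\qquad v_\pm=\cos\chi\,v\pm\sin\chi\,\tilde v,\qquad F=\sin\phi\cos\chi\,H_2 .$$
Since $\cos\phi\sin\chi=\sigma\sin\phi\cos\chi$, the matrices $X_\pm=u_\pm v_\pm'\pm F$ satisfy
$$X_+-X_-=2\sin\phi\cos\chi\,H .$$
As $\phi\to0$, we have $F\to0$, and every squared column norm of $X_\pm$ tends to $1/L<\tau$. So Lemma 3.1 applies for small $\phi$. It gives twins with $\sin\Theta=\sin2\phi>0$.

*Part (b).* Let $L=\lceil1/((1-\delta)\tau)\rceil\le3/\tau$ and $\ell=\lfloor(1-\delta)n/m\rfloor\ge(1-2\delta)n/m$. The hypothesis gives $r\ell\ge1/((1-\delta)\tau)$, so $r\ell\ge L$. Split $[L]$ into at most $r$ groups of size at most $\ell$. Let $\Pi_k$ project onto the common kernel of the $A_j'$ in the group of $k$. Its rank $d$ is at least $\delta n$.

Let $g=\xi/\|\xi\|$, with $\xi$ standard Gaussian in $\mathbb R^n$. Concavity of the logarithm, and $\mathbb E\log\xi_1^2=-1.27\ldots>-\log4$, give
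$$\mathbb E\log\|\Pi_kg\|^2\ge\log d+\mathbb E\log\xi_1^2-\log n\ge\log(\delta/4).$$
Choose $\phi$ so that $1+\zeta=(4/\delta)^{1/\delta}$. Since $1+\zeta x\ge(1+\zeta)x$ for $x\in[0,1]$, averaging over $g$ yields $\omega\ge(1-\delta)L$. Lemma 3.3 applies, and $\sin2\phi\ge\sin\phi=(\delta/4)^{1/(2\delta)}$.

*Part (c).* Let $L=\lceil2/\tau\rceil\le3/\tau$ and $\ell=\lfloor n/(2m)\rfloor\ge n/(4m)$. Again $r\ell\ge L$. The same grouping gives projectors of rank at least $n/2$. Take $\phi=\pi/4$, so that $\zeta=1$. Since $\log(1+x)\ge x\log2$ on $[0,1]$, averaging over $g$ yields $\omega\ge L/2\ge1/\tau$. Apply Lemma 3.3. ∎

### C. Proof of Theorem 2.2

Let $\ell=\lfloor\frac12\min((n-r)/m,\,1/\tau)\rfloor\ge1$. Take $r$ disjoint groups of $2\ell$ columns. This leaves $q-2\ell r\ge(\mu^2r-r)/\tau\ge r/\tau$ other columns.

The common kernel of each group has dimension at least $r$. We can therefore choose orthonormal vectors $u_1,\dots,u_r$ one after another, with $u_j$ in the kernel of group $j$. In group $j$, let $X$ have $\ell$ columns equal to $\sqrt\tau\,u_j$, followed by $\ell$ zero columns. Let $Z$ have the same columns in the opposite order. In both matrices, fill the other positions with the factor of $(1-\ell\tau)\sum_ju_ju_j'$ given by (F).

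Then $X$ and $Z$ are twins in $\mathcal X_1$ with the same span, and
$$\text{mat-dist}(X,Z)^2=2\ell r\tau=2\ell\tau\|X\|_F^2 .$$
The theorem follows because $\lfloor x\rfloor\ge x/2$ for $x\ge1$. ∎

### D. Proof of Theorem 2.3

We need two observations.

(i) Suppose that the columns of $X^*$ outside a set $S$ lie in an $(r-s)$-dimensional subspace of $\mathrm{Span}(U^*)$. Then $|S|\ge s/\tau$. Indeed, some rank-$s$ projector $Q$ on $\mathbb R^r$ annihilates $b_k^*$ for all $k\notin S$, and so $s=\sum_k\|Qb_k^*\|^2\le\tau|S|$.

(ii) Fix $S$. Consider a semialgebraic family of tuples $(x_k,z_k)_{k\in S}$, with $x_k\ne\pm z_k$ for all $k\in S$, whose dimension is less than $m|S|$. For almost every design, no member of the family satisfies $|A_k'x_k|=|A_k'z_k|$ for all $k\in S$. Indeed, for a given member, each $a_{ik}$ with $k\in S$ must lie in one of two hyperplanes. The compatible designs thus have codimension $m|S|$. Their union over the family is semialgebraic and has positive codimension [20].

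In both parts, let $Z$ have rank at most $r$ and the same magnitudes as $X^*$. Let $S=\{k:z_k\ne\pm x_k^*\}$.

*Part (a).* Choose an $r$-dimensional subspace $\mathcal U\supseteq\mathrm{Span}(Z)$. If $\mathrm{Span}(Z)\ne\mathrm{Span}(U^*)$, choose it different from $\mathrm{Span}(U^*)$, which is possible since $r<n$. Let $r-s=\dim(\mathcal U\cap\mathrm{Span}(U^*))$.

The two subspaces are spanned by $[V,W_1]$ and $[V,W_2]$, for some $n\times(r+s)$ matrix $[V,W_1,W_2]$ of unit Frobenius norm. After a common rescaling, each pair $(x_k^*,z_k)$ with $k\in S$ is specified by a unit vector in $\mathbb R^{2r}$. This family has dimension at most $n(r+s)-1+(2r-1)|S|$.

Apply (ii) to the finitely many choices of $(s,S)$. For almost every design, all pairs $(X^*,Z)$ as above satisfy
$$(m-2r+1)|S|<n(r+s).$$
If $s\ge1$, then (i) and the hypothesis make the left side at least $sn(r+1)\ge n(r+s)$, a contradiction. So $s=0$, and both conclusions follow.

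*Part (b).* Fix $S\ne\emptyset$. Let $V$ be a basis of the span of $\{x_k^*:k\notin S\}$, with $r-s$ columns. Then $\mathrm{Span}(Z)\subseteq\mathrm{Span}[V,W]$ for an $n\times s$ matrix $W$, which we normalize if $s\ge1$. Since $X^*$ is fixed, the family has dimension at most $\max(ns-1,0)+r|S|$.

By (i) and the hypothesis, $(m-r)|S|\ge\max(ns,1)$. So (ii) rules out every nonempty $S$. ∎

## IV. Proof of Theorem 2.5

Put
$$\eta:=\frac{\tau N}{m}=\frac{\mu^2(n+q)r^2}{mq}.$$
The hypothesis says that $\eta$ is at most a small numerical constant. Note that $r^2/m\le\eta$ and $q_0\tau\le C_0\eta$.

The basis matrices that occur will have at most $Dr$ columns, for an integer $D$ chosen below. The constants $C_0$, $C_D$ and $c_D$ may depend on $D$. The other constants in the claims and lemmas do not.

### A. Overall claims and proof of Theorem 2.5

Fix $D\ge1$ and assume $\eta\le c_D$. The next two claims hold on the intersection of the events in Lemmas 4.3 and 4.6. This event depends only on the design and has probability at least $1-3e^{-N}$. On it, the claims hold for every $X^*\in\mathcal X$ and every $U$ with at most $Dr$ columns. We write $R=R(U)$ and $e_k=(I-UU')x_k^*$.

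**Claim 4.1 (Grow).** *There is $C_1\ge1$ such that, for $1\le s\le r$, the output $U^+$ of* Grow$(U,s)$ *satisfies*
$$\|R(U^+)\|_F\le\tfrac14\|R\|_F+C_1\mathbb 1\{s<r\}\frac{\operatorname{tr}R}{\sqrt s}.$$

**Claim 4.2 (Prune).** *There is $C_2\ge1$ such that the output $(\hat X,U^+)$ of* Prune$(U)$ *satisfies:*

1. $\operatorname{tr}R(U^+)\le C_2\operatorname{tr}R$;
2. $\mathrm{dist}(\hat x_k,x_k^*)^2\le C_2\|e_k\|^2$ *for all but at most $q_0$ columns;*
3. $\|\hat x_k\|^2\le C\tau(\sigma_{\max}^{*2}+\operatorname{tr}R)$ *for all columns.*

*Proof of Theorem 2.5.* Choose the integer $J_0$ so that $2C_12^{-J_0}\le1/(4C_2)$, and let $D=J_0+4$. Within one iteration, $U$ has at most $r+\frac43r+(J_0+1)r\le Dr$ columns. So the claims apply throughout.

Let $E_t=\operatorname{tr}R(U^t)$, so that $E_0=\|X^*\|_F^2$. In iteration $t$, let $R_j$ be the value of $R(U)$ after $j$ calls to Grow. Enlarging $U$ cannot increase the trace, so $\operatorname{tr}R_j\le E_{t-1}$. Claim 4.1 and induction on $j$ give
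$$\|R_j\|_F\le2C_12^{-j}E_{t-1}.$$
Since $R_j$ has rank at most $r$, at $j=\lceil\log_4r\rceil+J_0$ we obtain
$$\operatorname{tr}R_j\le\sqrt r\,\|R_j\|_F\le E_{t-1}/(4C_2).\tag{3}$$
Claim 4.2 now gives $E_t\le E_{t-1}/4$. Hence $E_T\le4^{-T}E_0\le\epsilon^2\sigma_{\min}^{*2}$. Every basis matrix $U$ satisfies
$$\|(I-UU')U^*\|^2\le\operatorname{tr}R(U)/\sigma_{\min}^{*2},$$
and item 1 follows.

By (3), the input to the last call of Prune has $\operatorname{tr}R\le\epsilon^2\sigma_{\min}^{*2}/C_2$. For this input, $C_2\|e_k\|^2\le\epsilon^2\|x_k^*\|^2$, which gives item 2.

On each exceptional column, both $\|\hat x_k\|^2$ and $\|x_k^*\|^2$ are at most $C\tau\sigma_{\max}^{*2}$. These columns add at most $Cq_0\tau\sigma_{\max}^{*2}\le CC_0\eta\,\sigma_{\max}^{*2}$ to the squared error. This gives item 3. ∎

### B. Lemmas needed for the claims

Let $c_0=1/648$. Call column $k$ *good* for a subspace $\mathcal W$ if

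- (G1) $\|A_k'v\|\le4\sqrt m\,\|v\|$ for all $v\in\mathcal W$, and
- (G2) $\frac1m\sum_i|a_{ik}'Ha_{ik}|\ge c_0\|H\|_F$ for all symmetric $H$ with range in $\mathcal W$.

**Lemma 4.3.** *Let $m\ge C_Dr^2$ and let $C_0=C_0(D)$ be large enough. With probability at least $1-2e^{-N}$, for every subspace of dimension at most $(D+1)r$, all but at most $q_0$ columns are good.*

From here on, "good" refers to $\mathcal W=\mathrm{Span}[U,U^*]$.

**Lemma 4.4.** *There is a numerical constant $K\ge4$ such that, for each good $k$, the output of* Fit$(U)$ *satisfies*
$$\|e_k\|\le\mathrm{dist}(\hat x_k,x_k^*)\le K\|e_k\| .$$
*Moreover, $K^{-1}\mathrm{dist}(z,x_k^*)\le\rho_k(z)\le K\,\mathrm{dist}(z,x_k^*)$ for all $z\in\mathcal W$.*

For given $x_k^*,z_k,t_k$, and an independent standard Gaussian vector $a$, define
$$M_k:=\mathbb E_a\Big[\mathbb 1\big\{\big||a'x_k^*|-|a'z_k|\big|>t_k\big\}(aa'-I)\Big].$$
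For symmetric $H$, the variance of $a'Ha$ is $2\|H\|_F^2$. Cauchy–Schwarz therefore gives $\|M_k\|_F\le\sqrt2$.

**Lemma 4.5.** *There is a numerical $\gamma>0$ for which the following holds. If $k$ is good, $e_k\ne0$, and $z_k,t_k$ are chosen as in* Grow, *then*
$$(I-UU')M_k(I-UU')=\beta_k\frac{e_ke_k'}{\|e_k\|^2},\qquad c\le\beta_k\le\sqrt2 .$$

For $w\in\mathbb R^q$, let $\|w\|_\tau:=\max(\|w\|_2/\sqrt\tau,\ \|w\|_\infty/\tau)$.

**Lemma 4.6.** *Let $\eta\le1$. With probability at least $1-e^{-N}$, the matrix $Y$ in* (1) *satisfies*
$$\Big|\Big\langle H,\ Y-\sum_kw_kM_k\Big\rangle\Big|\le C_D\sqrt\eta\,\|H\|_F\|w\|_\tau .$$
*This holds simultaneously for all $X^*$ and $[z_1,\dots,z_q]$ of rank at most $Dr$, all $t_k\ge0$, all $w$, and all $H$ of rank at most $2r$.*

These lemmas are proved in the Appendix. We also need some deterministic estimates.

*Consequences of incoherence.* Since $b_k^*b_k^{*\prime}\preceq\tau I$,
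$$x_k^*x_k^{*\prime}\preceq\tau X^*X^{*\prime},\qquad e_ke_k'\preceq\tau R,\qquad\sum_k\|e_k\|^4\le\tau\|R\|_F^2 .\tag{4}$$
For the last bound, let $G=\Sigma^*U^{*\prime}(I-UU')U^*\Sigma^*$. Then $\|e_k\|^4=(b_k^{*\prime}Gb_k^*)^2\le\tau\|Gb_k^*\|^2$, and $\sum_k\|Gb_k^*\|^2=\|G\|_F^2=\|R\|_F^2$.

*The weights.* Set $K_1=20K^4$, and take $c_D$ small enough that $K_1q_0\tau\le1/2$. Let $\mathcal G$ be the set of good columns. Let $\mathcal G_0\subseteq\mathcal G$ consist of those with $w_k=\rho_k(\hat x_k)^2$. At most $2q_0$ columns lie outside $\mathcal G_0$. So (4) gives
$$\sum_{k\in\mathcal G_0}e_ke_k'\succeq\tfrac12R,\qquad\sum_{k\in\mathcal G}x_k^*x_k^{*\prime}\succeq\tfrac12X^*X^{*\prime}.\tag{5}$$
One of the $q_0+1$ largest residuals belongs to a good column. Lemma 4.4 and (4) thus give
$$K^{-2}\|e_k\|^2\le w_k\le K^4\|e_k\|^2\quad(k\in\mathcal G_0),\qquad\|w\|_\infty\le K^4\tau\|R\| .\tag{6}$$
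Summing separately over $\mathcal G_0$ and its complement, we get
$$\|w\|_\tau\le2K^4\|R\|_F,\qquad\frac{\operatorname{tr}R}{2K^2}\le\sum_kw_k\le2K^4\operatorname{tr}R .\tag{7}$$

### C. Proof of Claim 4.1

Let $Q=I-UU'$, and define
$$\hat R=QYQ,\qquad\tilde R=\sum_{k\in\mathcal G_0}w_kQM_kQ .$$
By Lemma 4.5, (5) and (6), we have $cR\preceq\tilde R\preceq CR$. In particular, $\operatorname{rank}\tilde R\le r$.

Let $H$ have rank at most $2r$. Apply Lemma 4.6 to $QHQ$ and use (7). Bound the columns outside $\mathcal G_0$ using $\|M_k\|_F\le\sqrt2$ and (6). This gives
$$|\langle H,\hat R-\tilde R\rangle|\le\Delta\|H\|_F,\qquad\Delta:=C_D(\sqrt\eta+\eta)\|R\|_F .$$

Let $\hat R_s$ and $\tilde R_s$ be best rank-$s$ approximations of $\hat R$ and $\tilde R$, the first being the one used by Grow. Put $d_1=\|\hat R_s-\tilde R\|_F$ and $d_2=\|\tilde R_s-\tilde R\|_F$. Expanding $\|\hat R_s-\hat R\|_F^2\le\|\tilde R_s-\hat R\|_F^2$ around $\tilde R$ gives
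$$d_1^2-d_2^2\le2\langle\hat R_s-\tilde R_s,\hat R-\tilde R\rangle\le2\Delta(d_1+d_2).$$
Hence $d_1\le d_2+2\Delta$. If $s=r$, then $d_2=0$. In general,
$$d_2^2\le\lambda_{s+1}(\tilde R)\operatorname{tr}\tilde R\le(\operatorname{tr}\tilde R)^2/s\le C(\operatorname{tr}R)^2/s .$$

Let $Q^+=I-U^+U^{+\prime}$. Since $Q^+\hat R_s=0$,
$$0\preceq R(U^+)=Q^+RQ^+\preceq C\,Q^+\tilde RQ^+=C\,Q^+(\tilde R-\hat R_s)Q^+ .$$
Thus $\|R(U^+)\|_F\le C(d_2+2\Delta)$. The claim follows once $c_D$ is small enough. ∎

### D. Proof of Claim 4.2

For $k\in\mathcal G$, write the output of Fit as $\hat x_k=\pm x_k^*+h_k$, with $\|h_k\|\le K\|e_k\|$. Let $\theta=K^2\operatorname{tr}R$. By (4) and (7),
$$\sum_{k\in\mathcal G}\|h_k\|^2\le\theta,\qquad\|h_k\|^2\le\tau\theta,\qquad\theta\le2K^4\lambda .$$
For a set $S$, let $\Gamma_S=\sum_{k\in S}\hat x_k\hat x_k'$.

*Good columns survive.* By (5), $X^*X^{*\prime}\preceq4\Gamma_{\mathcal G}+4\theta I$. For good $k$, (4) then gives
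$$\hat x_k\hat x_k'\preceq2\tau X^*X^{*\prime}+2\tau\theta I\preceq\tau(8\Gamma_{\mathcal G}+10\theta I)\preceq K_1\tau(\Gamma_{\mathcal G}+\lambda I).$$
By induction on the removals, $S\supseteq\mathcal G$ throughout. This proves item 2 for any $C_2\ge K^2$.

*The other survivors are small.* At termination, $S\setminus\mathcal G$ has at most $q_0$ elements and each passes the test. Therefore $\Gamma_S\preceq\Gamma_{\mathcal G}+\frac12(\Gamma_S+\lambda I)$. It follows that every $k\in S$ satisfies
$$\hat x_k\hat x_k'\preceq2K_1\tau(\Gamma_{\mathcal G}+\lambda I).\tag{8}$$
Since $\|\Gamma_{\mathcal G}\|\le2\sigma_{\max}^{*2}+2\theta$, item 3 follows from (7).

*The new subspace.* Let $Q^*=I-U^*U^{*\prime}$. Then $\operatorname{tr}(Q^*\Gamma_{\mathcal G}Q^*)\le\theta$. By (8), each survivor has $\|Q^*\hat x_k\|^2\le2K_1\tau(\theta+\lambda)$. Using this on $S\setminus\mathcal G$ gives $\|Q^*\hat X\|_F^2\le2\theta+\lambda$.

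Let $Q^+=I-U^+U^{+\prime}$. Since $U^+$ is the best rank-$r$ subspace for $\hat X$, we also have $\|Q^+\hat X\|_F^2\le2\theta+\lambda$. By (5),
$$\operatorname{tr}R(U^+)\le2\sum_{k\in\mathcal G}\|Q^+x_k^*\|^2\le4(2\theta+\lambda)+4\theta .$$
With (7), this proves item 1. ∎

## V. Phaseless Subspace Tracking

In the tracking problem of [1], the subspace is piecewise constant in time and the columns arrive in blocks of length $\alpha$. For a fixed sequence, [1] detects large enough changes with a delay of order $\kappa^{12}\mu^4nr^4/m$. A uniform bound on the delay cannot go below order $\mu^2nr^2/m$.

**Corollary 5.1.** *Let $\mu^2\ge1+2/r$, $m\le n/2$ and $\mu^2r\le\alpha\le\mu^2nr^2/(8m)$. Fix any sequence of measurement matrices and any $j\ge2$. There are two sequences of $j$ blocks, each block lying in $\mathcal X_1$ (with $q=\alpha$), that have identical measurements. In one, the subspace never changes. In the other, it changes with $\sin\Theta=1$ at the start of block $j$.*

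*Proof.* Apply Theorem 2.1(c) to the measurement matrices of block $j$. Take the sequences $[X,\dots,X,X]$ and $[X,\dots,X,Z]$. ∎

A detector that never raises a false alarm must therefore miss this change for a whole block, even if it knows the old subspace exactly.

## VI. Conclusions and Future Work

For uniform guarantees with $q=O(n)$, the bound $\kappa^{12}\mu^4nr^4\log(1/\epsilon)$ of [1] can be improved to $\mu^2nr^2$ for the column span, and no further. For a well-conditioned matrix together with its span, the limit is $\mu^2nr(r+1/\epsilon^2)$. Neither a better design nor knowledge of the signs lowers these limits. Our lower bounds do not apply to a fixed matrix that is independent of the design, as Theorem 2.3(b) shows.

Three questions remain.

1. When $q\gg n$, our algorithm needs order $\mu^2r^2$ measurements per column, while order $r+\mu^2nr^2/q$ determine the span. Is this gap computational?
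2. Corollary 2.4 leaves an additive uncertainty of about $2r$ in $m^*$. What is the exact threshold when $m$ is proportional to $r$?
3. What is the best uniform subspace error when the measurements are noisy?

## Appendix: Proofs of the Lemmas from Sec. IV

### A. A concentration bound

We use the following result of Goldberg and Jerrum [21]. Suppose that a class of sets has $p$ real parameters. Suppose also that membership is a Boolean combination of $s$ polynomial inequalities, of degree at most $d$ in the parameters and the point. Then the VC dimension is at most $2p\log_2(8eds)$.

Our points are the pairs $(a_{ik},k)$, with $k$ encoded by the $k$-th canonical basis vector. In both uses below, $s$ and $d$ are numerical constants.

**Lemma A.1.** *Let $\omega_j$ be independent random points. Let $\xi_j=\xi_j(\omega_j)$ have sub-exponential norm at most $\nu_j$, and let $\mathcal C$ be a class as above with VC dimension at most $v$, where $v\ge1$. With probability at least $1-e^{-t}$,*
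$$\Phi:=\sup_{B\in\mathcal C}\Big|\sum_j\big(\xi_j\mathbb 1\{\omega_j\in B\}-\mathbb E\,\xi_j\mathbb 1\{\omega_j\in B\}\big)\Big|\le C\sqrt{(v+t)\sum_j\nu_j^2}+Ct\max_j\nu_j .$$

*Proof.* Symmetrize and condition on the points. The resulting Rademacher process is sub-Gaussian for the metric $\|\xi\|_2\|\mathbb 1_B-\mathbb 1_{\tilde B}\|_{L^2(P)}$, where $P$ gives mass $\xi_j^2/\|\xi\|_2^2$ to $\omega_j$. The $L^2(P)$ covering numbers of $\mathcal C$ at scale $\varepsilon\in(0,1)$ are at most $(2/\varepsilon)^{Cv}$ [22, Theorem 8.3.18]. Dudley's inequality gives
$$\mathbb E\Phi\le C\sqrt v\,\mathbb E\|\xi\|_2\le C\Big(v\sum_j\nu_j^2\Big)^{1/2}.$$

For the deviation we follow Yurinskii [23]. The Doob martingale differences $\Delta_j$ of $\Phi$ satisfy $|\Delta_j|\le|\xi_j|+\mathbb E|\xi_j|$. Conditionally on the past, they are therefore centered with sub-exponential norm at most $C\nu_j$. Hence $\mathbb E[e^{u\Delta_j}\mid\text{past}]\le e^{Cu^2\nu_j^2}$ for $|u|\le c/\nu_j$. Chernoff's bound completes the proof. ∎

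### B. Proof of Lemma 4.3

It suffices to treat subspaces of dimension $d=\min(n,(D+1)r)$. Let $\ell=\lceil C_0N/(2m)\rceil$, and fix $S\subseteq[q]$ with $|S|=\ell$.

For each of (G1) and (G2), we show that the probability that it fails on all of $S$ for some common subspace is at most $e^{-2N}$. There are at most $2^q\le e^N$ sets $S$. After a union bound, every subspace then has at most $2(\ell-1)\le q_0$ columns that are not good.

*(G1).* For $u=(u_k)_{k\in S}$ with $u_k\in\mathbb R^m$, define the seminorm
$$\varphi(u)=\max\Big\{\sum_{k\in S}v_k'A_ku_k:\ \operatorname{rank}[v_k]_{k\in S}\le d,\ \sum_k\|v_k\|^2\le1\Big\}.$$
For fixed unit vectors $u_k$, the matrix $G=[A_ku_k]_{k\in S}$ is an $n\times\ell$ standard Gaussian matrix. The value $\varphi(u)$ is a 1-Lipschitz function of $G$, with mean at most $\sqrt d\,\mathbb E\|G\|\le\sqrt{dn}+\sqrt{d\ell}$.

Take a product of $1/2$-nets of the unit spheres, with at most $5^{m\ell}$ points. By Gaussian concentration, with probability at least $1-e^{-2N}$, every point of the net has
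$$\varphi(u)\le\sqrt{dn}+\sqrt{d\ell}+\sqrt{2m\ell\log5+4N}\le2\sqrt{m\ell},$$
provided $C_0$ is large. Since $\varphi$ is a seminorm, it follows that $\varphi(u)\le4\sqrt{m\ell}$ whenever all $\|u_k\|\le1$.

Suppose that unit vectors $v_k\in\mathcal W$ had $\|A_k'v_k\|>4\sqrt m$ for all $k\in S$. Using $v_k/\sqrt\ell$ and $u_k=A_k'v_k/\|A_k'v_k\|$ would give $\varphi(u)>4\sqrt{m\ell}$, a contradiction.

*(G2).* Let $H$ be symmetric with $\|H\|_F=1$, and let $\xi=a'Ha$. Then $\mathbb E\xi^2\ge2$. Gaussian hypercontractivity gives $\mathbb E\xi^4\le81(\mathbb E\xi^2)^2$. By Paley–Zygmund, $\Pr(|\xi|\ge1)\ge1/324=2c_0$.

Write $H_k=WG_kW'$, with $W\in\mathbb R^{n\times d}$ and $G_k\in\mathbb R^{d\times d}$. The sets $\{(a,k):(a'H_ka)^2\ge1\}$ form a class of VC dimension at most $C(nd+\ell d^2)$. Apply Lemma A.1 with $\xi_j=1$ and $t=2N$. The deviation is less than $c_0m\ell$ when $C_0$ and $m/r^2$ are large enough in terms of $D$.

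So, for all symmetric $H_k$ of unit Frobenius norm with ranges in a common $d$-dimensional subspace, more than $c_0m\ell$ pairs $(i,k)$ with $k\in S$ have $|a_{ik}'H_ka_{ik}|\ge1$. The inequality in (G2) then holds for at least one of the $H_k$. ∎

### C. Proof of Lemma 4.4

Drop the index $k$, and write $x=x_k^*$. Let $[H]=\frac1m\sum_i|a_i'Ha_i|$. For $z\in\mathcal W$, put $\bar d(z)=\max\|x\pm z\|\ge\max(\|x\|,\|z\|)$. Since $xx'-zz'$ is the symmetric part of $(x-z)(x+z)'$,
$$\|xx'-zz'\|_F\ge\mathrm{dist}(z,x)\,\bar d(z)/\sqrt2 .\tag{9}$$

Let $p=UU'x$. By (G1) and Cauchy–Schwarz,
$$[xx'-pp']=\frac1m\sum_i|a_i'e|\,|a_i'(x+p)|\le32\|e\|\|x\| .$$
The matrix $pp'$ is a candidate in Fit, so $[xx'-UGU']\le64\|e\|\|x\|$. By (G2) and the definition of $\hat x$,
$$\|xx'-\hat x\hat x'\|_F\le2\|xx'-UGU'\|_F\le(128/c_0)\|e\|\|x\| .$$
With (9), this gives $\mathrm{dist}(\hat x,x)\le K\|e\|$ for $K=128\sqrt2/c_0$. Also $\mathrm{dist}(\hat x,x)\ge\|e\|$, because $\hat x\in\mathrm{Span}(U)$.

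For $z\in\mathcal W$, (G1) gives $\rho(z)\le4\,\mathrm{dist}(z,x)$. In the other direction,
$$|a'(xx'-zz')a|=\big||a'x|-|a'z|\big|\,\big(|a'x|+|a'z|\big).$$
So (G2), Cauchy–Schwarz and (G1) give $c_0\|xx'-zz'\|_F\le8\rho(z)\bar d(z)$. By (9), $\mathrm{dist}(z,x)\le K\rho(z)$. ∎

### D. Proof of Lemma 4.5

Drop the index $k$, and write $x=x_k^*$ and $\bar e=e/\|e\|$. The indicator in $M$ depends only on the projection of $a$ onto $\mathrm{Span}(x,z)$. So the range of $M$ lies in that span. Since $z\in\mathrm{Span}(U)$, the stated form holds with $\beta=\bar e'M\bar e\le\sqrt2$.

Let $\psi(u)=\sqrt{2/\pi}\,ue^{-u^2/2}$, and let $\psi_0>0$ be its minimum on $[1/K,K]$. For $h\ne0$, integration by parts gives
$$\mathbb E\big[\mathbb 1\{|a'h|>t\}(aa'-I)\big]=\psi(t/\|h\|)\,hh'/\|h\|^2 .\tag{10}$$
Set $\gamma=\psi_0^2/(8K^4)$.

*Case 1: $\rho(\hat x)>\gamma\|\hat x\|$.* Then $z=0$. By Lemma 4.4, $t/\|x\|\in[1/K,K]$ and
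$$\|x\|\le\|\hat x\|+K\|e\|\le(K^2/\gamma+K)\|e\| .$$
By (10) with $h=x$, we get $\beta\ge\psi_0(K^2/\gamma+K)^{-2}$.

*Case 2: $\rho(\hat x)\le\gamma\|\hat x\|$.* Then $z=\hat x$. Choose its sign so that $h=x-z$ has norm $\mathrm{dist}(z,x)$. By Lemma 4.4, $t/\|h\|\in[1/K,K]$ and $\bar e'h=\|e\|\ge\|h\|/K$. The event in $M$ is
$$\{|a'h|>t\}\cap\{|a'(x+z)|>t\}.$$
We have $\|x+z\|\ge\|z\|\ge t/\gamma$, so the second event fails with probability at most $\gamma$. By Cauchy–Schwarz, dropping it changes $\beta$ by at most $\sqrt{2\gamma}$. Hence (10) gives
$$\beta\ge\psi_0/K^2-\sqrt{2\gamma}=\psi_0/(2K^2).\qquad∎$$

### E. Proof of Lemma 4.6

First fix $H$ and $w$ with $\|H\|_F=1$ and $\|w\|_\tau\le1$. The variables
$$\xi_{ik}=w_k(a_{ik}'Ha_{ik}-\operatorname{tr}H)/m$$
have sub-exponential norm at most $\nu_{ik}=C|w_k|/m$, by the Hanson–Wright inequality. Both $\sum_{ik}\nu_{ik}^2$ and $\max_{ik}\nu_{ik}$ are at most $C\tau/m$.

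The event in (1) is the intersection of the two events $(a_{ik}'(x_k^*\pm z_k))^2>t_k^2$. Parametrize $X^*$ and $[z_1,\dots,z_q]$ by low-rank factors. Together with the $t_k$, this takes at most $2DN+q$ parameters, so the VC dimension is at most $C_DN$.

Apply Lemma A.1 with $t=C'N$, for a large numerical constant $C'$. With probability at least $1-e^{-C'N}$, the supremum over $X^*$, the $z_k$ and the $t_k$ is at most
$$C_D\big(\sqrt{N\tau/m}+N\tau/m\big)\le2C_D\sqrt\eta .$$

The matrices of rank at most $2r$ and unit Frobenius norm have a $1/8$-net of size at most $72^{2r(2n+1)}$ [24, Lemma 3.1]. The unit ball of $\|\cdot\|_\tau$ has a $1/4$-net, in that norm, of size at most $9^q$. For $C'$ large, the bound holds on the product of the nets with probability at least $1-e^{-N}$.

Let $\Phi^*$ be the supremum over all normalized $H,w$ and all the other parameters. It is finite, and the expression is bilinear in $(H,w)$. A matrix of rank at most $4r$ splits into two orthogonal pieces of rank at most $2r$. Therefore
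$$\Phi^*\le2C_D\sqrt\eta+(\sqrt2/8+1/4)\,\Phi^*,$$
and the lemma follows. ∎
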